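# On Making Deterministic Classifiers Resist Repeated Use

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic filter that accepts a message with probability $p$ is beaten by about $1/p$ resubmissions, which is a standard reason for making it deterministic. We determine how much protection this can provide against an attacker who probes the filter adaptively, and who needs a variant within distance $r$ of its message to be accepted. For standard Gaussian data in $\mathbb{R}^d$, with $p\le 1/10$ and $C\ln(1/p)\le r^2\le cd$, the answer is $\Theta(d/(pr^2))$ submissions. One simple attack defeats *every* memoryless classifier of acceptance rate $p$ within this budget, and a new hashing scheme, which preserves rates to a fixed relative error, forces every attack to spend it. For fixed $p$, we also find the exact order of the trade-off between protection and accuracy. For independent features with boundedly many values, the attack makes $r\ge C\sqrt{d\ln(2/p)}$ edits using $O(d^2/(pr^2))$ submissions. On the uniform hypercube this is optimal up to a factor $\ln(2d/r)$, for small $p$ and $r/d$. In both settings, the concentration-of-measure radius of a set of constant measure can therefore be attained, up to a constant factor, with linearly many membership queries.

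## 1 Introduction

Constrained training often produces stochastic classifiers. Cotter, Narasimhan and Gupta [1] showed that hashing the input makes such a classifier deterministic while nearly preserving its aggregate rates. Their leading motivation was *repeated use*: a spammer can defeat a randomized filter by resending a message. They also observed that hashing does not remove this problem, since trivial edits are hashed independently. They proposed clustering before hashing as a partial remedy, and asked whether one can do better.

Later work has studied consistency on a fixed pair of similar inputs [2], and the statistical cost of determinism [3]. These guarantees do not cover an attacker who learns from the classifier's answers. We ask how long an accurate deterministic classifier can hold out against such an attacker.

Let $p$ be the acceptance rate, and let $\rho=r/\sqrt d$ be the permitted modification relative to the length of a Gaussian instance. Our answer, for the range of parameters in Theorem 4 and at any fixed accuracy, is

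$$\Theta\!\left(\frac{1}{p\rho^2}\right)\ \text{submissions.}$$

The best derandomization thus multiplies the attacker's work by $1/\rho^2$. No choice of clusters, hash function or secret key does better.

Section 2 sets up the problem. Our first and main contribution, in Section 2.1, is an attack that assumes nothing about the classifier, and performs $O(d)$ arithmetic operations per submission. Our second, in Section 2.2, is a matching defense, which we call *gated hashing*. As a third cont, Section 3 quantifies the protection that is lost when rates must be preserved more accurately. Our fourth, in Section 4, extends both sides to discrete features.

The closest earlier results concern *computational concentration of measure*: given a random point and membership queries to a set, find a nearby point of the set. Mahloujifar and Mahmoody [4] and Etesami et al. [5] solved this for product distributions in Hamming distance, and Beigi et al. [6] did so for the Gaussian in Euclidean distance. Their algorithms fix one coordinate at a time, using polynomially many queries. We are not aware of an earlier algorithm for arbitrary sets with a linear number of queries, or of matching bounds on the trade-off between queries and distance. Label-only attacks such as [7, 8] are analyzed under linearity or smoothness assumptions, which a hashed classifier violates. Głuch and Urbanke [9] prove query lower bounds in terms of the entropy of the decision boundary.

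## 2 Repeated Use

A classifier is a measurable function $F:\mathcal X\to[0,1]$, giving the probability that a submission is accepted. It is deterministic if its values lie in $\{0,1\}$. All classifiers are memoryless, so a stochastic one uses fresh coins for each submission. We write $\gamma=N(0,I_d)$, and use $c,C$ for positive universal constants that may change between statements.

A *scheme* for a stochastic classifier $f$ is a random deterministic classifier $\hat f$ with $\Pr\{\hat f(x)=1\}=f(x)$ for every $x$. We measure its accuracy with the *rate metrics* of [1]. Such a metric consists of a binary loss $\ell$ and a subset $\mathcal X_\ell$, and $E_\ell$ denotes the expected loss on that subset. For some function $g$ with $|g|\le1$,

$$E_\ell(\hat f)-E_\ell(f)=\mathbb E_x\big[g(x)(\hat f(x)-f(x))\mid x\in\mathcal X_\ell\big].\tag{1}$$

We call the metric *population-wide* if $\mathcal X_\ell=\mathcal X$. The acceptance rate is an example.

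**Definition 1 (Attack).** *A $(T,r)$-attack receives an instance $x$ and adaptively submits at most $T$ instances, observing each decision. It wins if some accepted submission is within distance $r$ of $x$.*

The attacker knows the data distribution and the scheme, but not the draw of $\hat f$. Its other submissions may lie anywhere, just as a spammer may send test messages before sending the one that matters.

### 2.1 Lower Bound

We begin by bounding from below the vulnerability of an arbitrary classifier. The attack rebuilds $x$ from many small Gaussian increments. Before adding each increment, it finds one accepted completion of the current partial sum, and takes a very short step towards it.

Fix an integer $n\ge2$, and define

$$s_i=\Big(1-\frac in\Big)^2,\quad \delta_i=s_{i-1}-s_i,\quad b_i=\frac{\delta_i}{\sqrt{s_{i-1}}},\quad a_i=\sqrt{\delta_i-b_i^2},\quad \eta=\sum_{i=1}^n b_i^2 .$$

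Then $b_i\le2/n$, so $\eta\le4/n$. Also, $\sum_i a_i^2=1-\eta>0$.

**Algorithm 1.** On input $x$:

1. Sample independent $\xi_1,\dots,\xi_n\sim\gamma$, conditioned on $\sum_i a_i\xi_i=\sqrt{1-\eta}\,x$. Set $X_0=0$.
2. For $i=1,\dots,n$:
   - Submit $X_{i-1}+\sqrt{s_{i-1}}\,G$, with a fresh $G\sim\gamma$ each time, until a submission is accepted. Call the successful vector $G_i$.
   - Set $X_i=X_{i-1}+b_iG_i+a_i\xi_i$.
3. Return $y=X_n$.

To implement step 1, draw unconditioned $\tilde\xi_i$, let $e_i=a_i/\sqrt{1-\eta}$, and take $\xi_i=\tilde\xi_i+e_i(x-\sum_je_j\tilde\xi_j)$. Since $a_n=0$ and $b_n=\sqrt{s_{n-1}}$, the output is the last accepted submission.

**Theorem 1.** *Let $F$ be any classifier on $\mathbb R^d$ with $p=\int F\,d\gamma>0$, and let $x\sim\gamma$. Algorithm 1 makes $n/p$ submissions in expectation. Its output has distribution $F\,d\gamma/p$, and*

$$\sqrt{\mathbb E\|y-x\|^2}\ \le\ \sqrt{2\ln(1/p)}+6\sqrt{\frac{d+\ln(1/p)}{n}}.$$

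*Proof.* In Appendix A.1. □

The first term is unavoidable even with unlimited submissions. As $p\to0$, it is asymptotically the distance from a Gaussian point to a halfspace of measure $p$. The second term is small because the random parts of the $n$ steps largely cancel.

The attack never needs an accurate estimate of a probability or a gradient. A single accepted sample makes each round exact, so errors do not accumulate.

An attacker with a smaller budget gets a proportionally smaller chance of winning.

**Theorem 2.** *Let $C\ln(2/p)\le r^2\le d$ and $T\ge1$. There is a $(T,r)$-attack that, for $x\sim\gamma$ and every classifier with $\int F\,d\gamma\ge p$, wins with probability at least*

$$c\min\big\{1,\ p\,(1+Tr^2/d)\big\}.$$

*Proof.* In Appendix A.2. □

In other words, $T$ adaptive submissions are always worth at least a constant times $T\rho^2$ independent tries.

### 2.2 Gated Hashing

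A fine hash can be beaten by small edits. A smooth hash, such as a random hyperplane [13], resists small edits but can be learned. We combine the two. A smooth *gate* blocks most instances together with their typical variants, and a fine hash hides the state of the gate from all but a small fraction of submissions.

Fix $0<p\le\alpha\le1/10$ and $k>0$, and define $\theta$ by $\Pr\{N(0,1)\ge\theta\}=\alpha$. Let $\pi$ map each instance to the center of its cell in a cubic grid whose cells have diameter at most $r$. Sample the following independently:

- for each cell center $z$, uniform variables $U(z),U'(z)\in[0,1]$;
- a centered Gaussian process $Z$ on the cell centers, with covariance $\kappa(z,z')=\exp(-k\|z-z'\|^2/d)$.

The resulting classifier is

$$\hat f(x)=\begin{cases}\mathbf 1\{Z(\pi(x))\ge\theta\}\cdot\mathbf 1\{U(\pi(x))\le f(x)/\alpha\}&\text{if }f(x)\le p,\\[2pt] \mathbf 1\{U'(\pi(x))\le f(x)\}&\text{otherwise.}\end{cases}$$

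**Theorem 3.** *For every stochastic classifier $f$ on $\mathbb R^d$, this defines a scheme with the following properties.*

*(i) For every data distribution and rate metric, with $x,x'$ drawn independently from the data restricted to $\mathcal X_\ell$,*

$$\mathbb E\big(E_\ell(\hat f)-E_\ell(f)\big)^2\le\frac14\Pr\{\pi(x)=\pi(x')\}+\frac{p^2}{\alpha}\,\mathbb E\,\kappa(\pi(x),\pi(x')).$$

*(ii) Suppose that $v:=8(\theta+1)^2kr^2/d\le1/2$. For every $x$, a $(T,r)$-attack wins through a submission $y$ having $f(y)\le p$ with probability at most*

$$3.3\,\alpha\exp(vTp/\alpha).$$

*Proof.* In Appendix A.3. □

The first term in (i) is the cluster-mass term of [1]. Refining the grid reduces it without affecting (ii). The condition $f(y)\le p$ only excludes variants that the original classifier was already willing to accept with probability above $p$.

## 3 Accuracy Versus Protection

Some accuracy requirement is needed for the problem to be meaningful. Otherwise one could flip a single coin, and then accept everything or nothing. To isolate the effect of derandomization, consider $f\equiv p$, where editing a message gives no advantage against $f$ itself.

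Call a scheme for this $f$ *$\varepsilon$-accurate* if, on every population $N(a,I_d)$ with $a\in\mathbb R^d$, every population-wide metric has root-mean-square error at most $\varepsilon p$. Let $T^*$ be the supremum of the budgets $T$ for which some $\varepsilon$-accurate scheme holds every $(T,r)$-attack, at every $x$, to a winning probability below $1/2$.

**Theorem 4.** *Let $0<p,\varepsilon\le1/10$, and suppose that $C\ln(1/p)\le r^2\le cd/\ln(1/\varepsilon)$. Then*

$$\frac{c\,d}{p\,r^2\ln(1/\varepsilon)}\ \le\ T^*\ \le\ \frac{C\,d}{p\,r^2}\min\left\{1,\frac{\ln(1/p)}{\ln(1/\varepsilon)}\right\}.$$

*In particular, $T^*=\Theta(d/(pr^2))$ for fixed $\varepsilon$, and $T^*=\Theta(d/(r^2\ln(1/\varepsilon)))$ for fixed $p$.*

*Proof.* In Appendix A.4. □

The upper bound is attained on a random Gaussian instance, so it does not depend on finding an exceptional $x$. Accuracy helps the attacker because an accurate scheme must have approximately the right acceptance rate in most small neighborhoods. Algorithm 1 can then be run inside one of them.

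## 4 Discrete Features

For messages, it is natural to count the features that are edited. In this section, $r$ is a Hamming distance. We represent each feature as a thresholded Gaussian, and run Algorithm 1 on the Gaussians. A Euclidean bound alone is too weak here, since a short vector can push many coordinates across their thresholds. The proof uses the additional fact that early rounds cannot know which coordinates will finish near a threshold.

**Theorem 5.** *Suppose that the $d$ features are independent and take at most $q\ge2$ values each, and that the classifier has acceptance rate at least $p$. If $Cq\sqrt{d\ln(2/p)}\le r\le d$, then there is an attack that turns a random instance into an accepted one, changing at most $r$ features in expectation, and making at most $Cq^2d^2/(pr^2)$ submissions in expectation.*

**Corollary 1.** *For each $p>0$ there is a constant $C_p$ with the following property. For any product distribution that the attacker can sample, and $C_p\sqrt d\le r\le d$, a $(C_pd^2/r^2,r)$-attack wins on a random instance with probability at least $1/2$ against every classifier of acceptance rate at least $p$.*

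*Proofs.* In Appendix A.5. □

For fixed $p$, this gives $O(\sqrt d)$ edits with $O(d)$ submissions. A soft gate shows that little improvement is possible.

**Theorem 6.** *Let $\mathcal X=\{-1,1\}^d$ and $p\le1/100$, and let $r$ be an integer with $1\le r\le cd$. There is a scheme for $f\equiv p$ such that:*

*(i) under the uniform distribution, every population-wide metric has mean squared error at most $2^{-d}p+50p^2/\sqrt d$;*

*(ii) at every $x$, every $(T,r)$-attack with $T\le cd^2/(pr^2\ln(2d/r))$ wins with probability below $1/2$.*

*Proof.* In Appendix A.6. □

## 5 Conclusions and Future Work

For Gaussian data and for independent features, determinism offers a real but limited defense against repeated use. The attacker's work can be multiplied by roughly the inverse square of the relative size of its edits, and no more. Theorem 1 holds for every memoryless classifier, so the same limit applies if one adds an outlier detector or cryptographic hashing while keeping the acceptance rate.

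Three logarithmic gaps remain:

- Theorem 4 loses a factor $\min\{\ln(1/p),\ln(1/\varepsilon)\}$ when both parameters vary.
- The Hamming bounds differ by $\ln(2d/r)$.
- For small winning probabilities, we match Theorem 2 only up to $\ln^2(1/p)$ (Appendix A.7).

Our defenses use ideal random functions, and we have not optimized their seed length. Filters that remember earlier submissions fall outside our model, and their limits are a natural next question.

## References

[1] A. Cotter, H. Narasimhan and M. Gupta. On making stochastic classifiers deterministic. *NeurIPS*, 2019.

[2] J. Wu, Y. Chen and Y. Liu. Metric-fair classifier derandomization. *ICML*, 2022.

[3] G. Noarov and A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.

[4] S. Mahloujifar and M. Mahmoody. Can adversarially robust learning leverage computational hardness? *ALT*, 2019.

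[5] O. Etesami, S. Mahloujifar and M. Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. *SODA*, 2020.

[6] S. Beigi, O. Etesami, M. Mahmoody and A. Najafi. New algorithmic directions in optimal transport and applications for product spaces. 2025.

[7] D. Lowd and C. Meek. Adversarial learning. *KDD*, 2005.

[8] J. Chen, M. I. Jordan and M. J. Wainwright. HopSkipJumpAttack: a query-efficient decision-based attack. *IEEE S&P*, 2020.

[9] G. Głuch and R. Urbanke. Query complexity of adversarial attacks. *ICML*, 2021.

[10] H. Föllmer. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, 1985.

[11] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.

[12] A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.

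[13] M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

[14] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, 1986.

[15] T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. *FOCS*, 2017.

# Appendix

## A Proofs

We use three standard facts. The first is the entropy inequality

$$\mathbb E_Qh\le \mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^{h}.\tag{2}$$

Applied to linear $h$, it shows that a law with mean $\mu$ has divergence at least $\|\mu\|^2/(2\delta)$ from $N(0,\delta I)$.

Second, if $N,N'$ are jointly Gaussian standard normals with correlation $t$, then the Hermite expansion gives

$$|\mathrm{Cov}(\psi(N),\psi(N'))|\le|t|\,\mathrm{Var}\,\psi(N).\tag{3}$$

The third is the Maurey–Pisier inequality [14]. For Lipschitz $\psi$,

$$\mathbb E\exp\big(\lambda(\psi(N)-\mathbb E\psi(N))\big)\le\mathbb E\exp\big(\pi^2\lambda^2\psi'(N)^2/8\big).\tag{4}$$

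### A.1 Lower Bound

The path $(X_i)$ is Föllmer's process [10], observed at finitely many times. Its description through posterior distributions is familiar from stochastic localization [12], and our bound on its drift follows Lehec's proof of Talagrand's inequality [11]. What we add is the coupling to a given $x$ using one posterior sample per round, and the analysis of its cost.

Let $M_i(z)=\mathbb EF(z+\sqrt{s_i}\,G)$ with $G\sim\gamma$. Thus $M_0(0)=p$, $M_n=F$, and $M_i>0$ for $i<n$. Let $\mathcal F_i$ be generated by $(G_j,\xi_j)_{j\le i}$. We do not condition on $x$. Since $x\sim\gamma$, the $\xi_i$ are independent standard Gaussians, and $\xi_i$ is independent of $(\mathcal F_{i-1},G_i)$.

**Lemma 1.** *Given $\mathcal F_{i-1}$, the increment $\Delta_i=X_i-X_{i-1}$ has density $M_i(X_{i-1}+\Delta_i)/M_{i-1}(X_{i-1})$ with respect to $N(0,\delta_iI)$. Consequently, $X_i$ has density $M_i/p$ with respect to $N(0,(1-s_i)I)$.*

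*Proof.* Given $\mathcal F_{i-1}$, the pair $(G_i,\xi_i)$ has density

$$(g,\xi)\mapsto F(X_{i-1}+\sqrt{s_{i-1}}\,g)/M_{i-1}(X_{i-1})$$

with respect to $\gamma\otimes\gamma$. Under $\gamma\otimes\gamma$, put $\Delta=b_ig+a_i\xi$ and $W=\sqrt{s_{i-1}}\,g-\Delta$. In each coordinate,

$$\mathrm{Var}\,\Delta=\delta_i,\qquad \mathrm{Cov}(W,\Delta)=b_i\sqrt{s_{i-1}}-\delta_i=0,\qquad \mathrm{Var}\,W=s_i.$$

Hence $W$ is independent of $\Delta$, and integrating it out gives the first claim. The conditional densities telescope, which gives the second. □

*Proof of Theorem 1.* Lemma 1 with $i=n$ gives the law of $y$. It also shows that the expected length of round $i$ is $\mathbb E[1/M_{i-1}(X_{i-1})]=1/p$.

Put $L=\ln(1/p)$ and $L_i=-\ln M_{i-1}(X_{i-1})$. Since $F\le1$, and by Jensen's inequality,

$$\mathrm{KL}\big(\mathrm{Law}(G_i\mid\mathcal F_{i-1})\,\|\,\gamma\big)\le L_i,\qquad \mathbb EL_i\le L.\tag{5}$$

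Let $\mu_i=\mathbb E[G_i\mid\mathcal F_{i-1}]$. By construction,

$$y-x=(\sqrt{1-\eta}-1)x+\sum_ib_i\mu_i+\sum_ib_i(G_i-\mu_i).\tag{6}$$

We bound the $L^2$ norm of each term. The first is at most $\eta\sqrt d\le2\sqrt{d/n}$.

For the second, $\Delta_i$ has conditional mean $b_i\mu_i$. Cauchy–Schwarz with $\sum_i\delta_i=1$, followed by (2) and Lemma 1, gives

$$\mathbb E\Big\|\sum_ib_i\mu_i\Big\|^2\le\sum_i\frac{\mathbb E\|b_i\mu_i\|^2}{\delta_i}\le2\sum_i\mathbb E\ln\frac{M_i(X_i)}{M_{i-1}(X_{i-1})}=2\,\mathbb E\ln\frac{F(y)}p\le2L.$$

For the third, apply (2) with $h(g)=\|g\|^2/4$, for which $\mathbb E_\gamma e^h=2^{d/2}$. Together with (5), this gives $\mathbb E\|G_i\|^2\le4L+2d$. The summands are martingale differences, so their sum has squared $L^2$ norm at most $\eta(4L+2d)\le16(d+L)/n$. The triangle inequality completes the proof. □

### A.2 Smaller Budgets

*Proof of Theorem 2.* Set $n=\lceil64d/r^2\rceil$. If $T<4n$, submit $x$ itself. This wins with probability at least $p$, which suffices.

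Otherwise, let $K=\min\{T/(4n),1/p\}\ge1$. Run Algorithm 1, but treat each rejection as an acceptance with probability $1/K$. This simulates the classifier $F_K=F+(1-F)/K$.

Let $S$ be the event that the last submission was truly accepted, and let $p_0=\int F\,d\gamma\ge p$. Given $y$, the event $S$ has probability $F(y)/F_K(y)$. Theorem 1 therefore gives

$$\Pr(S)=\frac{p_0}{p_0+(1-p_0)/K}\ge\frac{Kp}{2}.$$

In rejection sampling, the number of trials is independent of the outcome of the last trial. Thus, conditioned on all $(G_i,\xi_i)$ and on $S$, each round has expected length at most $K$. By Markov's inequality, with probability at least $3Kp/8$, the event $S$ occurs and at most $4nK\le T$ submissions are made.

It remains to bound the distance. Draw the first $\lfloor4nK\rfloor$ trial vectors in advance. There are at most $(4eK)^n$ ways to choose a subsequence $G_1,\dots,G_n$ from them. For each fixed choice,

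$$(\sqrt{1-\eta}-1)x+\sum_ib_iG_i$$

is a centered isotropic Gaussian, with coordinate variance $2-2\sqrt{1-\eta}\le8/n$. We have $\Pr\{\|G\|^2>2d+4t\}\le e^{-t}$ for $G\sim\gamma$. Take $t=n\ln(4eK)+\ln(8/p)$. By a union bound, except with probability $p/8$, all of these vectors have squared length at most

$$\frac8n\big(2d+4\ln(8/p)\big)+32\ln(4eK)\le r^2,$$

where we used $C\ln(2/p)\le r^2\le d$ and $K\le1/p$.

The attack, stopped after $T$ submissions, therefore wins with probability at least $3Kp/8-p/8\ge Kp/4$. This gives the claim. □

### A.3 Gated Hashing

*Proof of Theorem 3.* The gate is open with probability $\alpha$, independently of $U$, so $\mathbb E\hat f(x)=f(x)$.

(i) By (1), the mean squared error is at most $\mathbb E_{x,x'}|\mathrm{Cov}(\hat f(x),\hat f(x'))|$. Within one cell, the covariance has magnitude at most $1/4$. Across different cells, it vanishes unless $f(x),f(x')\le p$. In that case (3) bounds it by $(p/\alpha)^2\alpha\,\kappa(\pi(x),\pi(x'))$.

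(ii) Write $Z(z)=\langle u(z),\mathbf Z\rangle$, where the $u(z)$ are unit vectors in an infinite-dimensional Hilbert space, and $\mathbf Z$ is the standard Gaussian process on that space.

We give the attacker extra information. Initially it receives $U'$ and $z_0=Z(\pi(x))$. On submitting an instance in cell $z$, it receives $U(z)$. If $U(z)\le p/\alpha$, which we call a *hit*, it also receives $Z(z)$. This determines $\hat f$ throughout the cell, so we may assume that exactly $T$ distinct cells are visited.

At each hit, orthonormalize $u(z)$ against $u(\pi(x))$ and the vectors from earlier hits. If it is already in their span, take any new orthogonal unit vector instead. Reveal the coordinate $\zeta_j$ of $\mathbf Z$ along the new vector.

Given everything revealed earlier, each new $U(z)$ is uniform, and each new $\zeta_j$ is standard normal. Hence the number of hits $J$ is $\mathrm{Binomial}(T,p/\alpha)$, the sum $R^2=\sum_{j\le J}\zeta_j^2$ is $\chi^2_J$ given $J$, and $(J,R)$ is independent of $z_0$.

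Suppose that the attack wins through $y$ with $f(y)\le p$. The cell of $y$ was then a hit, and $\|\pi(y)-\pi(x)\|\le2r$. Write $u(\pi(y))=t\,u(\pi(x))+w$, with $w\perp u(\pi(x))$. Here $0\le t\le1$, and

$$\|w\|^2=1-t^2\le\omega^2:=8kr^2/d.$$

The vector $w$ lies in the span of the revealed directions, so

$$\theta\le Z(\pi(y))\le\max\{z_0,0\}+\omega R.$$

The normal hazard rate is at most $\theta+1$ on $(-\infty,\theta]$. Therefore, for every $h\ge0$,

$$\Pr\{\max\{z_0,0\}+h\ge\theta\}\le2\Pr\{z_0\ge\theta-h\}\le2\alpha e^{(\theta+1)h}.$$

Now $(\theta+1)\omega R=\sqrt v\,R\le(1+vR^2)/2$, and $(1-v)^{-1/2}\le1+v$ for $v\le1/2$. The winning probability is thus at most

$$2\sqrt e\,\alpha\,\mathbb E(1-v)^{-J/2}\le2\sqrt e\,\alpha\,(1+vp/\alpha)^T\le3.3\,\alpha\,e^{vTp/\alpha}.\qquad\square$$

### A.4 Accuracy Versus Protection

*Proof of Theorem 4.* For the lower bound, use gated hashing with $\alpha=1/10$ and $k=\ln(20/\varepsilon^2)$. The assumed range of $r$ ensures that $k\le d/2$ and $v\le1/25$. For independent $x,x'\sim N(a,I)$,

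$$\mathbb E\kappa(x,x')=(1+4k/d)^{-d/2}\le e^{-k}.\tag{7}$$

As the grid is refined, the collision probability and the effect of $\pi$ on (7) tend to zero, uniformly in $a$. Since $10p^2e^{-k}=\varepsilon^2p^2/2$, Theorem 3(i) shows that a sufficiently fine grid is $\varepsilon$-accurate. For $T\le1/(25vp)$, Theorem 3(ii) bounds the winning probability by $0.33e^{0.4}<1/2$. As $v\le Cr^2\ln(1/\varepsilon)/d$, the lower bound follows.

For the upper bound, take any $\varepsilon$-accurate scheme. Let $w_j\ge0$ be the expected squared norm of the degree-$j$ Hermite component of $g\mapsto\hat f(\sqrt2\,g)-p$. For $t\in[0,1]$, draw $A\sim N(0,2tI)$, and let $\hat p(A)$ be the acceptance rate of $\hat f$ on $N(A,2(1-t)I)$. Then

$$V(t):=\mathbb E(\hat p(A)-p)^2=\sum_{j\ge0}w_jt^j.$$

We have $V(1)=p(1-p)$, and accuracy gives $V(1/2)\le\varepsilon^2p^2$. By Hölder's inequality, for $u\in[0,1]$,

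$$V(2^{-u})\le p^{1-u}(\varepsilon^2p^2)^u.$$

Choose

$$u=\min\left\{1,\frac{\ln(100/p)}{2\ln(1/\varepsilon)}\right\},\qquad t=2^{-u}.$$

Then $V(t)\le p^2/100$, whichever term attains the minimum. By Chebyshev's inequality, $\hat p(A)\ge p/2$ with probability at least $0.96$.

Given $x\sim N(0,2I)$, the attacker samples $A$ from its conditional law in the representation $x=A+\sigma G$, where $\sigma^2=2(1-t)\le\min\{1,2u\}$. It then runs Algorithm 1, translated by $A$ and scaled by $\sigma$, with $n=\lceil Cud/r^2\rceil$. Our assumptions give $ud/r^2\ge1$.

Condition on $(A,\hat f)$ with $\hat p(A)\ge p/2$. By Theorem 1, the root-mean-square distance is at most $r/3$, and the expected number of submissions is at most $2n/p$. With budget $20n/p$, the attack wins with probability at least $0.96(1-1/9-1/10)>1/2$. This holds on average over $x$, and hence for some $x$. □

### A.5 Discrete Features

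**Lemma 2.** *Run Algorithm 1 on $x\sim\gamma$ and a classifier of acceptance rate at least $p$. Let $L=\ln(2/p)$ and $2\le n\le d/L$. For fixed thresholds $\tau_1,\dots,\tau_d$, let $H$ count the coordinates $l$ for which $\tau_l$ separates $x_l$ from $y_l$. Then*

$$\mathbb EH\le C\big(\sqrt{dL}+d/\sqrt n\big).$$

*Proof.* Regard $x=\sum_ia_i\xi_i/\sqrt{1-\eta}$ and $y=\sum_i(b_iG_i+a_i\xi_i)$ as functions of $(G_i,\xi_i)_{i\le n}$. Let $\mathbb E_0$ denote expectation when all of these vectors are independent standard Gaussians, and put $H_i=\mathbb E_0[H\mid\mathcal F_i]$.

Under $\mathbb E_0$, the variables $x_l,y_l$ are standard normals with correlation $\sqrt{1-\eta}$. Their sum and difference are independent, so the probability of separation is largest at $\tau_l=0$. There it equals $\arcsin(\sqrt\eta)/\pi\le1/\sqrt n$. Thus $H_0\le d/\sqrt n$.

We now bound the growth of $H_i$ under the true law. Fix $i<n$, put $j=n-i$, and condition on $\mathcal F_{i-1}$. Averaging $H_i$ over $\xi_i$ gives $\sum_l\psi_l(G_{i,l})$, where $\psi_l(t)$ is the probability of separation in coordinate $l$ under $\mathbb E_0$, given $G_{i,l}=t$.

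Changing $t$ translates $y_l$ and leaves $x_l$ unchanged. The conditional variance of $y_l$ is $\nu=s_i+a_i^2\ge j^2/n^2$. Writing $\varphi_\nu$ for the $N(0,\nu)$ density, we get

$$|\psi_l'(t)|\le b_i\,\varphi_\nu(X_{i-1,l}+b_it-\tau_l)\le1/j.$$

Since $\nu+b_i^2=s_{i-1}$, it follows that

$$\mathbb E\psi_l'(N)^2\le\frac{b_i}{j}\varphi_{s_{i-1}}(X_{i-1,l}-\tau_l)\le\frac{Q_l}{j^2},\qquad Q_l:=\exp\Big(-\frac{(X_{i-1,l}-\tau_l)^2}{2s_{i-1}}\Big).$$

Let $Q=\sum_lQ_l$, and take $\lambda=uj$ with $0<u\le1$. Apply (4) in each coordinate, using $e^{\pi^2z/8}\le1+3z$ on $[0,1]$. Under $\gamma$, the centered sum $\sum_l\psi_l$ has log moment generating function at most $3u^2Q$ at $\lambda$. By (2) and (5),

$$\mathbb E[H_i-H_{i-1}]\le\frac{L+3u^2\,\mathbb EQ}{uj}.\tag{8}$$

Under $\mathbb E_0$, the $Q_l$ are independent, lie in $[0,1]$, and have mean at most $\sqrt{s_{i-1}}\le2j/n$. By Lemma 1, the true law of $X_{i-1}$ has density at most $1/p$ relative to its law under $\mathbb E_0$. Hence (2) gives

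$$\mathbb EQ\le L+(e-1)\,\mathbb E_0Q\le\bar Q:=L+4dj/n.$$

Taking $u=\sqrt{L/\bar Q}$ in (8) and summing,

$$\mathbb EH_{n-1}\le\frac d{\sqrt n}+\sum_{j=1}^{n-1}\frac{4L+8\sqrt{Ldj/n}}{j}\le\frac d{\sqrt n}+4L\ln(en)+16\sqrt{Ld}.$$

For the last round, under $\mathbb E_0$ and given $\mathcal F_{n-1}$, the variable $H$ is a sum of independent indicators. So (2) and (5) give $\mathbb EH\le L+(e-1)\mathbb EH_{n-1}$. Finally, $L\ln(en)\le2L\sqrt n\le2\sqrt{dL}$. □

*Proof of Theorem 5.* Represent each feature as a step function of a standard normal, with at most $q-1$ thresholds. Given the instance, sample these normals from their conditional law. Run Algorithm 1 on them, converting each submission back to features.

A feature changes only if one of its thresholds is crossed. By $q-1$ applications of Lemma 2, the expected number of changes is at most $C_1q(\sqrt{dL}+d/\sqrt n)$, for a universal $C_1\ge1$. Choose $n=\lceil(2C_1qd/r)^2\rceil$. The lower bound on $r$ ensures both that $n\le d/L$ and that the expected number of changes is at most $r$. Theorem 1 bounds the expected number of submissions by $n/p$. □

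*Proof of Corollary 1.* Let $q=\lceil100/p\rceil$. For each feature, build a list of $q$ values by placing $x_l$ in a uniformly random slot, and filling the other slots with independent draws. Given the lists, the slots occupied by $x$ are independent and uniform.

Let $\tilde p$ be the acceptance rate of an instance read from uniformly random slots, and let $p_0\ge p$ be the original rate. Then $\mathbb E\tilde p=p_0$. Two independent readings use the same slot for each feature with probability $1/q$. The Hoeffding decomposition $F=\sum_SF_S$ therefore gives

$$\mathrm{Var}\,\tilde p=\sum_{S\ne\emptyset}q^{-|S|}\|F_S\|_2^2\le p_0/q\le p_0^2/100.$$

Thus $\tilde p\ge p/2$ with probability at least $0.96$. Apply Theorem 5 to the slots, with radius $r/10$, and allow ten times its expected budget. By Markov's inequality, the attack wins with probability at least $0.96\cdot0.8$. □

### A.6 A Soft Gate

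The argument relates the attacker's progress to a likelihood score, in the manner of fingerprinting lower bounds for private selection [15].

*Proof of Theorem 6.* Let $\psi(t)=\min\{1,(t-1)_+^3\}$ and $\alpha_0=\mathbb E\psi(N)\ge\Pr\{N\ge2\}\ge1/50$. Put $p'=p/\alpha_0\le1/2$. Draw $W\sim\gamma$ and independent uniform variables $U(x)$, and define

$$z(x)=\langle W,x\rangle/\sqrt d,\qquad \hat f(x)=\mathbf 1\{U(x)<p'\psi(z(x))\}.$$

Then $\mathbb E\hat f(x)=p$. For $x\ne x'$, (3) bounds the covariance in magnitude by $50p^2|\langle x,x'\rangle|/d$. Averaging over $x,x'$, and including the diagonal, proves (i).

For (ii), we may assume that the attack is deterministic and that its submissions $x_t$ are distinct. Let $D=y-x$ for its first winning submission $y$, and let $D=0$ if it loses. Thus $D$ has at most $r$ nonzero coordinates, each of magnitude $2$. Acceptance implies $z(y)>1$, and $\mathbb Ez(x)_+<0.4$. Therefore

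$$\Pr\{\text{win}\}\le0.4+\mathbb E\langle W,D\rangle/\sqrt d.\tag{9}$$

The probability of each transcript is a Lipschitz function of $W$, whose gradient vanishes almost everywhere on its zero set. Gaussian integration by parts, summed over transcripts, gives

$$\frac{\mathbb E\langle W,D\rangle}{\sqrt d}=\frac1d\,\mathbb E\Big\langle D,\sum_t\zeta_tx_t\Big\rangle.\tag{10}$$

Here $\zeta_t=\psi'/\psi$ if $x_t$ is accepted, and $\zeta_t=-p'\psi'/(1-p'\psi)$ otherwise, with both functions evaluated at $z(x_t)$. Given $W$ and the earlier answers, $\zeta_t$ has mean zero and second moment at most $9p'+18p'^2\le18p'$.

Let $\tau=\max\{1,Tp'\}$ and $B=3\tau^{1/4}$. We can have $|\zeta_t|>B$ only if $x_t$ is accepted and $0<z(x_t)-1<\tau^{-1/4}$. The conditional mean of $|\zeta_t|\mathbf 1\{|\zeta_t|>B\}$ is consequently at most $3p'\tau^{-1/2}$.

Split $\zeta_t=\zeta_t'+\zeta_t''$, where $\zeta_t''$ is $\zeta_t\mathbf 1\{|\zeta_t|>B\}$ minus its conditional mean. Then $\mathbb E\sum_t|\zeta_t''|\le6\sqrt\tau$, so these terms contribute at most $12(r/d)\sqrt\tau$ to (10).

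The $\zeta_t'$ are martingale differences bounded by $2B$, with conditional variance at most $18p'$. For $S=\sum_t\zeta_t'x_t$ and $0<\lambda\le1/(2B)$, the inequality $e^a\le1+a+a^2$ on $[-1,1]$ gives

$$\mathbb Ee^{\lambda|S_l|}\le2e^{18\lambda^2\tau}.$$

Put $\Lambda=\ln(2d/r)$. By Jensen's inequality, the average of the $r$ largest $|S_l|$ has expectation at most

$$\frac1\lambda\ln\Big(\frac1r\sum_l\mathbb Ee^{\lambda|S_l|}\Big)\le\frac\Lambda\lambda+18\lambda\tau.$$

Choosing $\lambda=\min\{\sqrt{\Lambda/\tau},1/(2B)\}$ bounds (10) by

$$C\,\frac rd\Big(\sqrt{\tau\Lambda}+\tau^{1/4}\Lambda\Big).$$

If $r\le cd$ and $T\le cd^2/(pr^2\Lambda)$, with $c$ sufficiently small, this is below $0.1$. Equation (9) completes the proof. □

### A.7 Sanity Check

We finally compare Theorems 2 and 3 when the winning probability is small. Take $f\equiv p$ and $k=\ln(200/p)$, and assume $k\le d/2$. For every permitted $\alpha$, Theorem 3(i) and (7) show that a sufficiently fine grid is $1/10$-accurate.

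Since $\theta\le\sqrt{2\ln(1/p)}$, we have $v\le\bar v:=C\rho^2\ln^2(1/p)$. Choose $\alpha=p(1+\bar vT)$. Provided that $\bar v\le1/2$ and $\alpha\le1/10$, Theorem 3(ii) bounds the winning probability by

$$9p\big(1+CT\rho^2\ln^2(1/p)\big).$$

This agrees with the lower bound $cp(1+T\rho^2)$ of Theorem 2, up to the factor $\ln^2(1/p)$.
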